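\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Low-Rank Task Assignment for Heterogeneous Crowdsourcing:\\
Near-Optimal Stochastic Regret for Every Fixed Rank $d\geq2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

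\begin{document}

\maketitle

\begin{abstract}
In heterogeneous crowdsourcing, the reliability of each of $K$ workers depends on which of $S$ types, or contexts, a task belongs to. Running one bandit per context gives regret of order $\sqrt{SKT}$ after $T$ assignments. We ask how much can be saved when reliability is governed by a few unknown skills, so that the $S\times K$ reliability matrix has rank at most $d$. We assume independent bounded feedback, known $d$ and $T$, and contexts that are either served in turn or drawn i.i.d.\ from an unknown distribution. We give a method with expected regret $\tO(d^{5/2}\sqrt{(S+K)T})$. It needs no incoherence, conditioning, gap or cluster assumption. For contexts served in turn and every fixed rank $d\geq2$, this matches the standard lower bound up to logarithmic factors, answering an open question on low-rank contextual bandits. The result is statistical: the method takes exponential time.
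\end{abstract}

\section{Introduction}
\label{sec:intro}

Many training sets are labeled by crowds, and the quality of the labels depends on who is asked. Classical models give each worker one reliability profile for all tasks \citep{dawid79,karger14}. Real workers have several skills, which different tasks call on to different degrees \citep{welinder10}. A requester with a limited budget therefore has to learn which worker suits which type of task while the labels are being bought \citep{ho13}.

\citet{zhang15} cast this problem as a contextual bandit, with task types as contexts and workers as actions. Their method, BBTA, runs exponential weighting separately in each context. With $S$ contexts, $K$ workers and $T$ assignments, its regret is $O(\sqrt{SKT\ln K})$. This bound is informative only when the budget suffices to try every worker on every type of task. Among their directions for future work, they ask how information can be shared between contexts on which workers behave similarly.

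The usual model of such similarity is \emph{low rank}. Each worker has an unknown vector of $d$ skills, each context has an unknown vector of $d$ requirements, and reliability is their inner product. There are only $d(S+K)$ parameters, so one hopes to replace $SK$ by $S+K$ in the regret. This has been achieved for rank one \citep{jain23} and for contexts that fall into a few clusters \citep{pal23,lee23}. For general rank, the bounds we know of either grow faster than $\sqrt T$ \citep{sen17,jain23,lee23} or have a larger power of $S+K$ \citep{jedra24}, and most of them need further assumptions on the matrix. \citet{pal23}, following \citet{jain23}, record the optimal regret for general rank as an open problem.

There are two obstacles. First, estimating the whole matrix to accuracy $\varepsilon$ spends about $(S+K)/\varepsilon^2$ assignments on poor workers, which leads to regret of order $T^{2/3}$. Precise measurements are affordable only on nearly optimal pairs, and these can form an irregular pattern with no large complete submatrix. Second, the best worker for a context is a single entry of its row. An estimate that is accurate on almost all entries may still miss that entry in every row.

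In this paper we overcome both obstacles. For independent bounded feedback, with $d$ and $T$ known and contexts served in turn or drawn i.i.d., we obtain regret
\[
\tO\bigl(d^{5/2}\sqrt{(S+K)T}\bigr)
\]
for \emph{every} reliability matrix of rank at most $d$. The method does not try to recover the matrix. It keeps a set of candidate context--worker pairs and repeatedly halves it, while retaining almost all pairs that would improve the current assignment. The key fact is that a rule for doing so can be described by the skill vectors of a small sample of workers. When the candidate set is large, improving pairs are expensive to find, but the description is short and few of them are needed to learn it. These two effects balance at every size of the candidate set. The description is found by exhaustive search, so we make no claim of computational efficiency and report no experiments.

Section~\ref{sec:method} describes the method and Section~\ref{sec:theory} analyzes its regret. Section~\ref{sec:exist} reviews earlier methods, and Section~\ref{sec:conclusion} concludes. The main lemma is proved in the Appendix.

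\section{Low-Rank Task Assignment}
\label{sec:method}

This section presents the low-rank task assignment (LRTA) method.

\subsection{Problem Formulation}

Write $[n]=\{1,\ldots,n\}$ and $x_+=\max(x,0)$. Assigning a task of context $s\in[S]$ to worker $j\in[K]$ yields an observed reward in $[0,1]$. Its law depends only on $(s,j)$ and its mean is $\mu(s,j)$. Different assignments give independent rewards. The reward can be agreement with a noisy reference label, so ground truth is not required (Remark~\ref{rem:truth}).

We allow the low-rank model to be inexact. We assume that some matrix $\mu^\circ\in[0,1]^{S\times K}$ satisfies
\begin{align}
\label{eq:rank}
\operatorname{rank}\mu^\circ\leq d,\qquad \max_{s,j}|\mu(s,j)-\mu^\circ(s,j)|\leq\zeta .
\end{align}
The requester knows $S$, $K$, $d$ and $T$, but not $\zeta$. Exact low rank is the case $\zeta=0$.

In the basic protocol, the requester serves the contexts in turn. The budget $T$ is a multiple of $S$ and is spent in $T/S$ \emph{sweeps}. In each sweep the requester chooses one worker for every context and then observes the $S$ rewards. Random arrivals are treated in Corollary~\ref{cor:iid}.

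Put $\varepsilon_*=d^{5/2}\sqrt{(S+K)/T}$. We assume $\varepsilon_*<1$, since otherwise every method has regret at most $\varepsilon_*T$. Let $I$ be the least integer with $2^{-I}\leq\varepsilon_*$. Then $2^{-I}\geq\varepsilon_*/2\geq1/T$. For a sufficiently large absolute constant $c_0$, set
\begin{gather*}
p=d+1,\qquad L=\lceil c_0\ln T\rceil,\qquad a=\sqrt{2p},\qquad \delta=\frac1{18p},\\
m=1536\,pL,\qquad w=512\,pm .
\end{gather*}
Throughout, $\tO$ hides absolute constants and fixed powers of $\ln T$.

Algorithm~\ref{alg} gives the pseudo code. It consists of \emph{epochs}, each made of \emph{passes}, each made of \emph{stages}. A pass with parameters $(\eta,\varphi)$ aims to find an $O(\eta)$-optimal worker for all but an $\tO(\varphi)$ fraction of the contexts. It maintains a candidate set $\cC\subseteq[S]\times[K]$, and $\cC_s$ denotes the candidates with context $s$.

\begin{algorithm}[t]
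\caption{Low-Rank Task Assignment (LRTA)}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $S$, $K$, $d$, $T$
\STATE {\bfseries Initialization:} $b_s=1$ and $\lambda_s=0$ for all $s$.
\FOR{$\varepsilon=2^{-1},2^{-2},\ldots,2^{-I}$ \quad(\emph{epoch})}
\FOR{$\eta=2^{-1},2^{-2},\ldots,\varepsilon$ \quad(\emph{pass})}
\STATE Set $\varphi=\varepsilon/\eta$ and $\cC=[S]\times[K]$.
\FOR{$L$ \emph{stages}}
\STATE Set $M=|\cC|$. Delete from $\cC$ every $\cC_s$ with $|\cC_s|>M/(\varphi S)$. \label{line:delete}
\IF{$M<8K$}
\STATE Probe every $(s,j)\in\cC$ at level $\lambda_s$, and set $\cC=\emptyset$. \label{line:finish}
\ELSE
\STATE \% \textsf{Calibration Phase}
\STATE Draw $8Lm$ pairs from each nonempty $\cC_s$ and probe them at level $\lambda_s$.
\STATE Fix $\theta_s=\lambda_s+\eta$ for the rest of the stage.
\STATE \% \textsf{Filtering Phase}
\STATE Cut $\cC$ into blocks, and let $\cC'$ be the set of leftover pairs.
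\STATE Enlarge $\cC'$ by $L$ filtering rounds (Section~\ref{sec:filter}), and then set $\cC=\cC'$.
\ENDIF
\ENDFOR
\ENDFOR
\ENDFOR
\STATE Assign $b_s$ to context $s$ in all remaining sweeps.
\end{algorithmic}
\end{algorithm}

\subsection{Probes and Incumbents}

Every context has an \emph{incumbent} worker $b_s$ and a lower confidence bound $\lambda_s$ on that worker's mean reward.

To \emph{probe} the pair $(s,j)$ at \emph{level} $\theta$, we repeatedly assign $j$ to context $s$. After $n$ assignments with average reward $\widehat\mu_n$, put
\[
y=\widehat\mu_n-\theta,\qquad \tau=\eta+(-y)_+,\qquad r=\sqrt{L/n}.
\]
The probe stops as soon as $r\leq\delta\tau/2$ and returns $y$ and $\tau$. If $\widehat\mu_n-r>\lambda_s$ at that moment, we set $\lambda_s=\widehat\mu_n-r$ and $b_s=j$. A pair far below the level is thus measured only to a \emph{relative} accuracy. This keeps the regret of a probe small.

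The probes requested by one step form a \emph{batch}, in which a repeated pair is probed once. Each context works through its own probes, one assignment per sweep, and uses its incumbent when it has finished. The batch ends when all contexts have finished. The method is interrupted if the budget runs out.

\subsection{Calibration Phase}

The calibration pairs are drawn uniformly with replacement. After they have been probed, the incumbent is nearly as good as the best of them. Only a small fraction of the candidates then lie above the level $\theta_s$.

\subsection{Filtering Phase}
\label{sec:filter}

Let $D=\lfloor M/(8K)\rfloor$. Since $8K\leq M\leq SK$,
\begin{align}
\label{eq:D}
1\leq D\leq S,\qquad 8KD\leq M\leq16KD .
\end{align}
For each worker, cut that worker's candidate pairs into \emph{blocks} of exactly $D$ pairs, leaving fewer than $D$ over. The leftover pairs form the initial set $\cC'$. We write $s\in B$ if block $B$ contains a pair with context $s$.

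All probes in this phase use the levels $\theta_s$. A pair is probed at most once in the phase, and its results $y(s,j)$ and $\tau(s,j)$ are stored and reused. We call a pair \emph{high} if $y>0$ and \emph{improving} if $y>2\eta$. Set
\[
n_0=\lceil wS/D\rceil,\qquad n_1=32\,pL\,n_0,\qquad
n_2=\left\lceil\frac{2(n_0+n_1)M}{\varphi S}\right\rceil .
\]
Let $\cG$ be the set of vectors $(c,1)\in\bR^p$ such that all coordinates of $c\in[-1,1]^d$ are multiples of $1/(72p^2T)$. For large $c_0$ we have $|\cG|\leq e^{dL}$.

A \emph{filtering round} has four steps, with fresh randomness in each round.
\begin{enumerate}
\item \textbf{Search.} Make $n_2$ independent draws. Each draw selects any given pair of $\cC$ with probability $1/M$, and selects nothing with the remaining probability. Probe the selected pairs. A draw is a \emph{hit} if its pair is improving and lies outside $\cC'$. If there are fewer than $n_0+n_1$ hits, end the round.
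\item \textbf{Skeleton.} Let $B_1,\ldots,B_{n_0}$ be the blocks of the first $n_0$ hits, and let $j_1,\ldots,j_{n_0}$ be their workers. For each context $s$, let $J_s$ consist of the first $w$ indices $i$ with $s\in B_i$, or of all such indices if there are fewer. Probe $(s,j_i)$ for every $i\in J_s$.
\item \textbf{Block samples.} From every block draw $m$ pairs uniformly with replacement, and probe them.
\item \textbf{Selection.} For each \emph{guess} $h=(h_1,\ldots,h_{n_0})\in\cG^{n_0}$, form the set $\cX(h)$ defined below. Choose a guess whose set contains as many as possible of the next $n_1$ hits, and add its set to $\cC'$.
\end{enumerate}

A guess proposes skill vectors for the skeleton workers only. It determines a set of plausible vectors for each context,
\begin{align}
\label{eq:U}
\cU_s=\bigl\{u\in[-2,2]^p:\ |\ip{u}{h_i}-y(s,j_i)|\leq\delta\tau(s,j_i)\text{ for all }i\in J_s\bigr\},
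\end{align}
and then a set of plausible vectors for each block $B$, with worker $j$:
\begin{align}
\label{eq:V}
\cV_B=\left\{v\in\bR^p:\
\begin{array}{l}
|\ip{u}{v}-y(s,j)|\leq3a\delta\tau(s,j)\\
\text{for all $(s,j)$ in the sample of $B$ and all }u\in\cU_s
\end{array}\right\}.
\end{align}
A pair $(s,j)$ of $B$ is \emph{dismissed} if $\ip uv\leq\eta$ for all $u\in\cU_s$ and $v\in\cV_B$. Block $B$ contributes to $\cX(h)$ as follows.
\begin{itemize}
\item If its sample contains a high pair, it is \emph{flagged} and contributes all its pairs.
\item Otherwise, it contributes its undismissed pairs if there are at most $D/(8L)$ of them, and nothing if there are more.
\end{itemize}
Computing $\cX(h)$ uses only probes that have already been made.

The parameters reflect the balance mentioned in the introduction. Up to factors polynomial in $d$ and $L$, a guess has $S/D$ bits. If at least $\varphi S$ improving pairs lie outside $\cC'$, one hit costs $O(KD/(\varphi S))$ probes on average. The product is of order $K/\varphi$, whatever the value of $D$.

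\section{Theoretical Analysis}
\label{sec:theory}

Let $\mu^*(s)=\max_j\mu(s,j)$, and let $(s_t,j_t)$ be the $t$-th assignment. We compare with the best unrestricted map from contexts to workers:
\[
\overline R_T=\bE\left[\sum_{t=1}^T\bigl(\mu^*(s_t)-\mu(s_t,j_t)\bigr)\right].
\]

\begin{theorem}
\label{thm}
Suppose that rewards are independent and lie in $[0,1]$, that \eqref{eq:rank} holds, and that contexts are served in sweeps. Then LRTA, given $d$ and $T$, satisfies
\[
\overline R_T\leq\tO\bigl(d^{5/2}\sqrt{(S+K)T}\bigr)+576(d+1)\zeta T .
\]
\end{theorem}

\begin{proof}
Let $e_s=\mu^*(s)-\lambda_s$ be the \emph{deficit} of context $s$. It is at most $1$ and never increases. The \emph{excess} of an assignment made by a probe of $(s,j)$ at level $\theta$ is $(\theta-\mu(s,j))_+$. We work on the event of Lemma~\ref{lm} below, whose complement contributes at most $1$ to $\overline R_T$.

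Consider the end of epoch $\varepsilon$. If $e_s>8\max(\varepsilon,72p\zeta)$, then $e_s\in(4\eta,8\eta]$ for some $\eta\geq72p\zeta$ used in this epoch. By Lemma~\ref{lm}(c), each such $\eta$ accounts for at most $2LS\varepsilon/\eta$ contexts. The epoch has at most $L$ passes, so
\begin{align}
\label{eq:deficit}
\sum_se_s\leq8S(\varepsilon+72p\zeta)+16L^2\varepsilon S\leq576p\zeta S+24L^2\varepsilon S .
\end{align}
The last bound also holds initially, with $\varepsilon=1$.

By Lemma~\ref{lm}(a), assigning the incumbent has regret at most $e_s$. Every level used in an epoch is at least the value of $\lambda_s$ at the start of that epoch. Hence an assignment made by a probe has regret at most its excess plus the deficit at the start of the epoch. By \eqref{eq:deficit}, a sweep in epoch $\varepsilon$ has regret at most $576p\zeta S+48L^2\varepsilon S$ plus its excesses.

The terms containing $\zeta$ add up to at most $576p\zeta T$ over all sweeps. By Lemma~\ref{lm}(b), the other terms add up to $\tO(d^5(S+K)/\varepsilon)$ in epoch $\varepsilon$. By \eqref{eq:deficit}, they add up to at most $24L^2\varepsilon_*T$ after the last epoch. Finally, $\varepsilon\geq\varepsilon_*/2$ in every epoch, and
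\[
d^5(S+K)/\varepsilon_*=\varepsilon_*T=d^{5/2}\sqrt{(S+K)T}. \qedhere
\]
\end{proof}

The following lemma describes a single pass. Only part (c) uses the low-rank assumption.

\begin{lemma}
\label{lm}
Let all epochs of LRTA run to completion, ignoring the budget. With probability at least $1-1/T$, the following hold for every pass, where $\varepsilon=\eta\varphi$.
\begin{enumerate}
\item[(a)] At all times, $\lambda_s\leq\mu(s,b_s)$ for every $s$.
\item[(b)] The pass lasts $\tO(d^5(1+K/S)/\varepsilon^2)$ sweeps, and its total excess is $\tO(d^5(S+K)/\varepsilon)$.
\item[(c)] If $\eta\geq72p\zeta$, then at most $2L\varphi S$ contexts have $e_s>4\eta$ at the end of the pass.
\end{enumerate}
\end{lemma}

The Appendix proves Lemma~\ref{lm}. We next remove the requester's control over the contexts.

\begin{corollary}
\label{cor:iid}
Keep the assumptions of Theorem~\ref{thm}, but let the contexts be drawn i.i.d.\ from an arbitrary unknown distribution $\nu$, each being revealed before its worker is chosen. Then there is a method with
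\[
\overline R_T=\tO\bigl(d^{5/2}\sqrt{(S+K)T}+d\zeta T\bigr).
\]
\end{corollary}

\begin{proof}
We may assume $S\leq T$. Restart after $t=1,2,4,\ldots$ rounds. At a restart, let $N_s$ be the number of appearances of $s$ so far. By Chernoff's bound, with probability at least $1-1/T$ we have $|N_s-t\nu_s|\leq t\nu_s/2+L$ for all $s$ at every restart. Condition on a history up to a restart at which these inequalities hold.

Contexts with $N_s<4L$ have $t\nu_s\leq10L$. Assigning them arbitrarily costs at most $10SL$ in expectation until the next restart. Every other context has $N_s/2\leq t\nu_s\leq5N_s/2$. Group these contexts by $\lfloor\log_2N_s\rfloor$. There are at most $L$ groups, and probabilities within a group differ by a factor of at most $10$.

On a group of size $S'$, run LRTA with $\lceil T/S'\rceil$ sweeps, so with a budget of at most $2T$. The corresponding submatrix satisfies \eqref{eq:rank}. To simulate a sweep, keep its chosen workers until every context of the group has appeared, and give LRTA the first reward from each context. A completed sweep takes at least $S'$ rounds, so no more than $\lceil T/S'\rceil$ sweeps are begun.

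By the coupon collector bound and Wald's identity, each context appears at most $10(1+\ln S)$ times in expectation during a simulated sweep, whatever the past. The group's regret is therefore at most $10(1+\ln S)$ times the bound of Theorem~\ref{thm}. Summing over the $O(L^2)$ groups and restarts, and using $S\leq\sqrt{ST}$, proves the claim.
\end{proof}

The dependence on $S$, $K$ and $T$ cannot be improved beyond logarithms. The following bound is standard \citep[see][]{pal23,lee23}, and we include the argument for completeness.

\begin{proposition}
\label{prop:lower}
Let $2\leq d\leq\min(S,K)$. For every method in the sweep protocol, some matrix of rank at most $d$ with Bernoulli rewards gives $\overline R_T=\Omega(\min\{T,\sqrt{d(S+K)T}\})$.
\end{proposition}

\begin{proof}
For $k\geq2$ actions and $n$ rounds, there is a prior on Bernoulli bandits under which every method has expected regret $\Omega(\min\{n,\sqrt{kn}\})$ \citep[Theorem 5.1 and its proof]{auer02}. We use it in two ways.

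First, let all but $d$ columns be zero, and draw the rows independently from the prior with $k=d$ and $n=T/S$. This gives $\Omega(\min\{T,\sqrt{dST}\})$. Second, split the contexts into $d$ groups of size at least $S/(2d)$. Give each group one common row, drawn independently from the prior with $k=K$ and the group's number of assignments. This gives $\Omega(\min\{T,\sqrt{dKT}\})$. In both cases the rank is at most $d$.
\end{proof}

\begin{remark}
\label{rem:truth}
The bounds transfer to true accuracy without any gold labels. Suppose that labels are binary and that worker $j$ is correct in context $s$ with probability $q(s,j)$, where $q$ has rank at most $d$. For each task, buy one reference label. Assume that it is correct with probability $(1+\gamma_s)/2$, independently of the chosen worker's correctness, where the $\gamma_s\geq\gamma>0$ are unknown. Agreement with the reference has mean
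\[
\mu(s,j)=\frac{1-\gamma_s}2+\gamma_sq(s,j),
\]
a matrix of rank at most $d+1$. Its gaps in row $s$ are $\gamma_s$ times those of $q$. Hence the chosen workers make $\tO(\gamma^{-1}d^{5/2}\sqrt{(S+K)T})$ more mistakes in expectation than the best worker for each context would.
\end{remark}

\begin{remark}
Low rank does not imply that a few workers suffice. For distinct angles $\alpha_1,\ldots,\alpha_S\in[0,2\pi)$ and $K=S$, the matrix $\mu(s,j)=\frac34+\frac14\cos(\alpha_s-\alpha_j)$ has rank at most three, and every context has a different best worker. Theorem~\ref{thm} shows that, for any matrix of fixed rank, the average regret is small once $T$ exceeds $S+K$ by a polylogarithmic factor. At that point almost all pairs may still be untried.
\end{remark}

\section{Review of Existing Methods}
\label{sec:exist}

Here we compare LRTA with the closest earlier work.

\subsection{Separate Bandits}

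BBTA \citep{zhang15} applies the exponential weighting scheme of \citet{auer02} within each context. Its analysis allows adversarial losses and an arbitrary external sequence of contexts, and in these respects it is more general than ours. It shares no information between contexts, so its regret bound is of order $\sqrt{SKT\ln K}$ at every rank.

\subsection{Clusters and Small Sets of Good Workers}

\citet{pal23} obtain $\tO(\sqrt{(S+K)T})$ when the rows form a constant number of clusters, under incoherence, conditioning and balance assumptions. \citet{lee23} obtain $\tO(\sqrt{d^3(S+K)T})$ when there are at most $d$ distinct rows. In that special case their dependence on $d$ is better than ours, and their method is efficient. They also treat general low rank by approximate clustering, with an exponent of $T$ that approaches one as the rank grows. \citet{azizi22} study sequences of bandit tasks that share a small set of optimal actions.

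\subsection{Matrix Completion and Subspace Recovery}

\citet{sen17} use a nonnegative factorization and obtain gap-free regret of order $T^{2/3}$. \citet{jain23} obtain order $(S+K)^{1/3}T^{2/3}$ by exploring first and completing the matrix under incoherence assumptions, and they reach the square-root rate for rank one. \citet{jedra24} estimate the singular subspaces and then run a misspecified linear bandit. Their regret is of order $(S+K)^{3/4}\sqrt T$, with factors depending on the rank, incoherence and condition number.

In rank-one and bilinear bandits \citep{katariya17,jun19}, the learner chooses both the row and the column and competes with one best pair. That problem does not require a good worker for every context.

\subsection{Discussion}

Several of our tools come from earlier work. Lemma~\ref{lm:span} is the maximum-volume construction of a volumetric spanner \citep{hazan16,bhaskara23}. Bounding by exchangeability the chance that a new point is not explained by a sample goes back to \citet{clarkson95}, and \citet{kane17} use it to infer labels in active learning. Describing a hypothesis through a small part of the data is the idea of sample compression \citep{littlestone86}. Our sets $\cX(h)$ also resemble the containers of \citet{balogh15} and \citet{saxton15}. \citet{krishnamurthy13} observe selected columns adaptively in order to weaken incoherence assumptions.

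To our knowledge, the new ingredient is Lemma~\ref{lm:guess}. It applies to an arbitrary pattern of pairs and to measurements with relative error. It shows that most improving pairs lie in a small set determined by about $S/D$ skill vectors, although the data need not identify those vectors.

\section{Conclusions and Future Work}
\label{sec:conclusion}

We studied information sharing between task types when worker reliability has low rank. With independent feedback and contexts served in turn or drawn i.i.d., the product $SK$ in the regret can be replaced by the sum $S+K$, at a cost polynomial in the rank and in $\ln T$. No other assumption on the matrix is needed. Three questions remain open.
\begin{itemize}
\item The selection step searches over exponentially many guesses. We do not know whether the same regret is possible in polynomial time.
\item The upper and lower bounds differ by a factor of $d^2$, apart from logarithms, and the method needs a bound on the rank.
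\item Our batches need all contexts to keep returning. We have no corresponding guarantee for adversarial sequences of contexts, or for the history-dependent sequence produced by the uncertainty sampling rule of BBTA.
\end{itemize}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lm}}

Each bad event that we exclude has probability at most $2e^{-L/8}$, and there are $(TL)^{O(1)}$ of them. For large $c_0$ their total probability is at most $1/T$.

We use the following fact twice. If each of $L$ trials succeeds with probability at least $1/2$ given the past, then at least $L/4$ of them succeed, except with probability $e^{-L/8}$. For large $c_0$ we have $L/4>\log_2(SK)$.

\subsection{Probes}

For every stage and every pair, draw two independent reward sequences in advance. One serves a probe in the filtering phase, and the other serves a probe in the calibration phase or in Line~\ref{line:finish}. Since $\tau\geq\eta$, a probe uses at most
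\begin{align}
\label{eq:length}
\lceil4L/(\delta\eta)^2\rceil=\tO(d^2/\eta^2)
\end{align}
rewards. By Hoeffding's inequality, we may assume that $|\widehat\mu_n-\mu|\leq\sqrt{L/n}$ for every sequence and every $n$ up to this length.

\emph{From now on these sequences are fixed, and all probabilities refer to the random draws made by the method.} In particular, once the levels of a stage are fixed, $y(s,j)$ and $\tau(s,j)$ are defined for every pair, whether or not it is probed. They do not depend on the draws of the filtering phase.

Part (a) of Lemma~\ref{lm} is now immediate. The stopping rule also gives, for every probe,
\begin{align}
\label{eq:accuracy}
|y-(\mu(s,j)-\theta)|\leq r\leq\delta\tau/2 .
\end{align}

\begin{lemma}
\label{lm:probe}
The following statements hold.
\begin{enumerate}
\item[(i)] The total excess of one probe is at most $10L/(\delta^2\eta)$.
\item[(ii)] After $(s,j)$ is probed in the calibration phase or in Line~\ref{line:finish}, $\mu(s,j)\leq\lambda_s+\eta/2$.
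\item[(iii)] A high pair has $\mu(s,j)>\theta_s-\eta/2$.
\item[(iv)] A pair that is not improving has $\mu(s,j)\leq\theta_s+3\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $g=\theta-\mu(s,j)>0$. Since $(-y)_+\geq g-r$, the probe has stopped by the time $r\leq\delta(\eta+g)/3$. It thus makes at most $\lceil9L/(\delta^2(\eta+g)^2)\rceil\leq10L/(\delta^2(\eta+g)^2)$ assignments, each of excess $g$.

(ii) Here the level $\theta$ is an earlier value of $\lambda_s$. If $y<-\eta$, then $\tau\leq2|y|$, and \eqref{eq:accuracy} gives $\mu(s,j)<\theta\leq\lambda_s$. Otherwise $\tau\leq2\eta$, and after the update $\mu(s,j)-\lambda_s\leq2r\leq2\delta\eta\leq\eta/2$.

(iii) If $y>0$, then $\tau=\eta$, and \eqref{eq:accuracy} gives the claim.

(iv) By \eqref{eq:accuracy}, $\mu(s,j)-\theta_s\leq y+\delta\tau/2\leq y_++\eta\leq3\eta$.
\end{proof}

\subsection{Length and Excess of a Pass}

After Line~\ref{line:delete}, every context has at most $M/(\varphi S)$ candidates. By \eqref{eq:D}, $n_0\leq2wS/D$, and hence $n_0M/S\leq32wK$. Therefore $n_2=\tO(d^3K/\varphi)$. The numbers of probes in the different batches are bounded as follows.
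\begin{center}
\begin{tabular}{lll}
\hline
Batch & In total & In one context\\
\hline
Line~\ref{line:finish} & $8K$ & $8K/(\varphi S)$\\
Calibration & $8LmS$ & $8Lm$\\
Search & $n_2$ & $n_2/(\varphi S)$ in expectation\\
Skeleton & $wS$ & $w$\\
Block samples & $16mK$ & $16mK/(\varphi S)$ in expectation\\
\hline
\end{tabular}
\end{center}
In the two random cases, the number of draws falling in a context is a sum of independent indicators. It is at most twice its mean plus $L$, except with probability $e^{-L}$.

Thus each batch has $\tO(d^3(S+K)/\varphi)$ probes in total and $\tO(d^3(1+K/S)/\varphi^2)$ probes in any one context. A pass has $O(L^2)$ batches. Multiplying the second bound by \eqref{eq:length} and the first by Lemma~\ref{lm:probe}(i), and using $\eta\varphi=\varepsilon$, proves part (b).

\subsection{The Candidate Set Shrinks}

\begin{lemma}
\label{lm:shrink}
Given the past, a stage ends with $|\cC|\leq M/2$ with probability at least $1/2$.
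\end{lemma}

\begin{proof}
This is clear if $M<8K$. Otherwise, by Lemma~\ref{lm:probe}(ii) and (iii), a high candidate has a strictly larger mean than every calibration pair of its context. By exchangeability, a uniform pair of $\cC_s$ has this property with probability at most $1/(8Lm+1)$. So the expected number of high candidates is at most $M/(8Lm)$.

A block with $x$ high pairs is flagged in a given round with probability at most $mx/D$, and it then contributes $D$ pairs. Over the $L$ rounds, flagged blocks therefore contribute at most $M/8$ pairs in expectation. With probability at least $1/2$ they contribute at most $M/4$.

There are at most $M/D$ blocks, so unflagged blocks contribute at most $L\cdot(M/D)\cdot D/(8L)=M/8$ pairs. The leftover pairs number at most $KD\leq M/8$.
\end{proof}

Candidate sets never grow from one stage to the next. Hence, except with probability $e^{-L/8}$, the candidate set is empty at the end of the pass.

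\subsection{A Short Description of the Improving Pairs}

We say that a set $Z\subseteq\bR^p$ \emph{spans} a vector $z$ if $z=\sum_ic_iz_i$ for finitely many $z_i\in Z$ with $\sum_i|c_i|\leq a$. Recall that $a=\sqrt{2p}$.

\begin{lemma}
\label{lm:span}
Let $Z_0,\ldots,Z_n$ be i.i.d.\ random members of a finite family of compact subsets of $\bR^p$. With probability at least $1-2p/(n+1)$, the set $Z_1\cup\cdots\cup Z_n$ spans every vector of $Z_0$.
\end{lemma}

\begin{proof}
Let $Z=Z_0\cup\cdots\cup Z_n$. We work in its linear hull, of dimension $q\leq p$, and may assume $q\geq1$. Choose $z_1,\ldots,z_{2q-1}\in Z$, repetitions allowed, to maximize the determinant of $W=\sum_iz_iz_i^\top$. The maximum is positive.

Fix $z=z_{2q}\in Z$ and put $W'=W+zz^\top$. The $2q$ numbers $\ell_i=z_i^\top W'^{-1}z_i$ sum to $q$, and $\det(W'-z_iz_i^\top)=(1-\ell_i)\det W'$. By maximality, $\ell_{2q}$ is the smallest of them, so $\ell_{2q}\leq1/2$. With $x=z^\top W^{-1}z$ we have $\ell_{2q}=x/(1+x)$, and hence $x\leq1$. The coefficients $c_i=z_i^\top W^{-1}z$, for $i<2q$, satisfy $\sum_ic_iz_i=z$ and $\sum_ic_i^2=x$. Thus $\sum_i|c_i|\leq a$.

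So fewer than $2p$ points span all of $Z$. Consequently, at most $2p$ indices $i$ are such that some vector of $Z_i$ is not spanned by the union of the other sets. By exchangeability, $0$ is such an index with probability at most $2p/(n+1)$.
\end{proof}

For the rest of the proof, assume $\eta\geq72p\zeta$ and fix the levels of one stage. Choose a basis of maximum volume among the columns of $\mu^\circ$. By Cramer's rule, every column is a combination of the basis columns with coefficients in $[-1,1]$. Padding with zeros, we obtain
\[
\mu^\circ(s,j)=\ip{x_s}{c_j},\qquad x_s\in[0,1]^d,\quad c_j\in[-1,1]^d .
\]
Let $v_j\in\cG$ be obtained by rounding $(c_j,1)$, and put $u_s=(x_s,-\theta_s)\in[-2,2]^p$. As $\eta\geq1/T$,
\[
\bigl|\ip{u_s}{v_j}-(\mu(s,j)-\theta_s)\bigr|\leq\zeta+\frac{d}{72p^2T}\leq\frac{\delta\eta}2 .
\]
Together with \eqref{eq:accuracy}, this gives
\begin{align}
\label{eq:model}
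|\ip{u_s}{v_j}-y(s,j)|\leq\delta\tau(s,j)\qquad\text{for all }(s,j).
\end{align}

Now fix a filtering round and its past. Let $\cQ$ be the set of improving pairs in $\cC\setminus\cC'$, and suppose that it is nonempty. Every pair of $\cQ$ belongs to a block. Conditionally on the search producing enough hits, its first $n_0+n_1$ hits are i.i.d.\ uniform on $\cQ$. The next lemma is under this conditioning. Call $h^*=(v_{j_1},\ldots,v_{j_{n_0}})$ the \emph{true guess}.

\begin{lemma}
\label{lm:guess}
The expectation of $|\cQ\setminus\cX(h^*)|$, over the skeleton and the block samples, is at most $|\cQ|/32$.
\end{lemma}

\begin{proof}
Let $(s^*,j)$ be a further independent uniform pair of $\cQ$, and let $B_0$ be its block. Then $B_0,B_1,\ldots,B_{n_0}$ are i.i.d. We must show that $\bP((s^*,j)\notin\cX(h^*))\leq1/32$. All sets $\cU_s$ and $\cV_B$ below refer to $h^*$. By \eqref{eq:model}, $u_s\in\cU_s$ for every $s$.

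\medskip\noindent\emph{Step 1: the skeleton explains most of $B_0$.}
Call a context $s\in B_0$ \emph{typical} if the set $\{v_{j_i}/\tau(s,j_i):i\in J_s\}$ spans $v_j/\tau(s,j)$. For $u\in\cU_s$ and $i\in J_s$, \eqref{eq:U} gives $|\ip{u-u_s}{v_{j_i}}|\leq2\delta\tau(s,j_i)$. For typical $s$, it follows that $|\ip{u-u_s}{v_j}|\leq2a\delta\tau(s,j)$. By \eqref{eq:model},
\begin{align}
\label{eq:typical}
|\ip u{v_j}-y(s,j)|\leq3a\delta\tau(s,j)\qquad\text{for typical $s$ and all }u\in\cU_s .
\end{align}

Fix $s$. Let $\pi_s=\bP(s\in B_0)$, and let $k_s$ count the indices $i\geq1$ with $s\in B_i$. Condition on $s\in B_0$ and on which skeleton blocks contain $s$. The blocks indexed by $J_s\cup\{0\}$ are then i.i.d., and $|J_s|=\min(k_s,w)$. By Lemma~\ref{lm:span}, applied to singletons, $s$ is atypical with conditional probability at most
\[
\frac{2p}{|J_s|+1}\leq\frac{2p}{k_s+1}+\frac{2p}w .
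\]
The variable $k_s$ is binomial with parameters $(n_0,\pi_s)$ and is independent of $B_0$. Hence $\pi_s\bE[1/(k_s+1)]\leq1/(n_0+1)$. Also $\sum_s\pi_s=D$. Summing over $s$, the expected fraction of atypical contexts in $B_0$ is at most
\begin{align}
\label{eq:atypical}
\frac1D\left(\frac{2pS}{n_0}+\frac{2pD}w\right)\leq\frac{4p}w .
\end{align}

\medskip\noindent\emph{Step 2: improving pairs are not dismissed.}
Let $s_1,\ldots,s_m$ be the contexts in the sample of $B_0$. Given $B_0$ and the skeleton, they are i.i.d.\ uniform in $B_0$. Let $E$ be the event that all of them are typical. By \eqref{eq:atypical}, $\bP(E^c)\leq4pm/w$.

On $E$, \eqref{eq:V} and \eqref{eq:typical} show that $v_j\in\cV_{B_0}$. Since $(s^*,j)$ is improving, $\tau(s^*,j)=\eta$, and \eqref{eq:model} gives $\ip{u_{s^*}}{v_j}>2\eta-\delta\eta>\eta$. So $(s^*,j)$ is not dismissed on $E$.

\medskip\noindent\emph{Step 3: in an unflagged block, most pairs are dismissed.}
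Let $s_0$ be one more independent uniform context of $B_0$. For $i=0,\ldots,m$ define the compact set $Z_i=\cU_{s_i}/\tau(s_i,j)$. Suppose that $E$ holds and that
\begin{enumerate}
\item[(A)] $s_0$ is typical,
\item[(B)] $(s_0,j)$ is not high,
\item[(C)] $Z_1\cup\cdots\cup Z_m$ spans every vector of $Z_0$.
\end{enumerate}
Take any $v\in\cV_{B_0}$ and $u\in\cU_{s_0}$. Both $v$ and $v_j$ lie in $\cV_{B_0}$, so $|\ip z{v-v_j}|\leq6a\delta$ for all $z\in Z_1\cup\cdots\cup Z_m$. By (C), $|\ip u{v-v_j}|\leq6a^2\delta\tau(s_0,j)$. Now use (A), \eqref{eq:typical} and $(6a^2+3a)\delta\leq9a^2\delta=1$ to get
\[
\ip uv\leq y(s_0,j)+\tau(s_0,j)=\eta,
\]
where the equality follows from (B). Thus $(s_0,j)$ is dismissed.

Condition (A) fails with probability at most $4p/w$, by \eqref{eq:atypical}. If $B_0$ is unflagged and (B) fails, then index $0$ is the only one of $m+1$ exchangeable indices with a high pair. This has probability at most $1/(m+1)$. Condition (C) fails with probability at most $2p/(m+1)$, by Lemma~\ref{lm:span} applied conditionally on $B_0$ and the skeleton. Therefore
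\[
\bP\bigl(E,\ B_0\text{ is unflagged},\ (s_0,j)\text{ is not dismissed}\bigr)\leq\frac{4p}w+\frac{3p}m .
\]

\medskip\noindent\emph{Step 4: conclusion.}
By Step 2, on $E$ the pair $(s^*,j)$ can be absent from $\cX(h^*)$ only if $B_0$ is unflagged and more than a $1/(8L)$ fraction of its pairs are undismissed. Step 3 and Markov's inequality give
\[
\bP\bigl((s^*,j)\notin\cX(h^*)\bigr)\leq\frac{4pm}w+\frac{32pL}w+\frac{24pL}m
\leq\frac1{128}+\frac1{128}+\frac1{64}=\frac1{32}. \qedhere
\]
\end{proof}

\subsection{Completing the Proof}

\begin{lemma}
\label{lm:round}
If $\eta\geq72p\zeta$ and $|\cQ|\geq\varphi S$ at the start of a filtering round, then with conditional probability at least $1/2$ the round adds at least half of $\cQ$ to $\cC'$.
\end{lemma}

\begin{proof}
The number of hits is binomial with mean $n_2|\cQ|/M\geq2(n_0+n_1)$. By Chernoff's bound, there are enough hits except with probability $e^{-n_1/4}\leq e^{-L}$. Condition on this. By Lemma~\ref{lm:guess} and Markov's inequality, $\cX(h^*)$ contains at least $7/8$ of $\cQ$ with probability at least $3/4$.

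The sets $\cX(h)$ are determined by the skeleton and the block samples. The $n_1$ hits used for selection are independent of both, and there are at most $e^{dLn_0}$ guesses. By Hoeffding's inequality, except with probability
\[
2e^{dLn_0-n_1/32}\leq2e^{-L},
\]
the fraction of these hits in each $\cX(h)$ is within $1/8$ of the fraction of $\cQ$ in it. The selected set then contains at least $5/8$ of $\cQ$. The total failure probability is at most $1/4+3e^{-L}\leq1/2$.
\end{proof}

Call a filtering round successful if it starts with $|\cQ|<\varphi S$ or at least halves $\cQ$. By Lemma~\ref{lm:round}, except with probability $e^{-L/8}$, fewer than $\varphi S$ improving candidates lie outside $\cC'$ after the $L$ rounds of a stage.

For each context $s$, fix a best worker $j^*(s)$. The candidate set is empty at the end of the pass, so $(s,j^*(s))$ leaves it at some stage. This happens in one of four ways.
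\begin{enumerate}
\item It is deleted in Line~\ref{line:delete}. This affects at most $\varphi S$ contexts per stage.
\item It is improving and is left out of $\cC'$. This affects at most $\varphi S$ contexts per stage.
\item It is not improving and is left out of $\cC'$. Then $\mu^*(s)\leq\theta_s+3\eta\leq\lambda_s+4\eta$ by Lemma~\ref{lm:probe}(iv).
\item It is probed in Line~\ref{line:finish}. Then $\mu^*(s)\leq\lambda_s+\eta/2$ by Lemma~\ref{lm:probe}(ii).
\end{enumerate}
There are $L$ stages and $\lambda_s$ never decreases. Hence at most $2L\varphi S$ contexts end the pass with $e_s>4\eta$. This proves part (c) and completes the proof of Lemma~\ref{lm}. \qed

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{auer02}
Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R.~E. (2002).
The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77.

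\bibitem[Azizi et~al.(2022)]{azizi22}
Azizi, M., Duong, T., Abbasi-Yadkori, Y., Gy\"orgy, A., Vernade, C., and Ghavamzadeh, M. (2022).
Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001.

\bibitem[Balogh et~al.(2015)]{balogh15}
Balogh, J., Morris, R., and Samotij, W. (2015).
Independent sets in hypergraphs. \emph{Journal of the American Mathematical Society}, 28(3):669--709.

\bibitem[Bhaskara et~al.(2023)]{bhaskara23}
Bhaskara, A., Mahabadi, S., and Vakilian, A. (2023).
Tight bounds for volumetric spanners and applications. In \emph{NeurIPS}.

\bibitem[Clarkson(1995)]{clarkson95}
Clarkson, K.~L. (1995).
Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2):488--499.

\bibitem[Dawid and Skene(1979)]{dawid79}
Dawid, A.~P. and Skene, A.~M. (1979).
Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics}, 28(1):20--28.

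\bibitem[Hazan and Karnin(2016)]{hazan16}
Hazan, E. and Karnin, Z. (2016).
Volumetric spanners: an efficient exploration basis for learning. \emph{Journal of Machine Learning Research}, 17.

\bibitem[Ho et~al.(2013)]{ho13}
Ho, C.-J., Jabbari, S., and Vaughan, J.~W. (2013).
Adaptive task assignment for crowdsourced classification. In \emph{ICML}.

\bibitem[Jain and Pal(2023)]{jain23}
Jain, P. and Pal, S. (2023).
Online low rank matrix completion. In \emph{ICLR}.

\bibitem[Jedra et~al.(2024)]{jedra24}
Jedra, Y., R\'eveillard, W., Stojanovic, S., and Proutiere, A. (2024).
Low-rank bandits via tight two-to-infinity singular subspace recovery. In \emph{ICML}.

\bibitem[Jun et~al.(2019)]{jun19}
Jun, K.-S., Willett, R., Wright, S., and Nowak, R. (2019).
Bilinear bandits with low-rank structure. In \emph{ICML}.

\bibitem[Kane et~al.(2017)]{kane17}
Kane, D.~M., Lovett, S., Moran, S., and Zhang, J. (2017).
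Active classification with comparison queries. In \emph{FOCS}.

\bibitem[Karger et~al.(2014)]{karger14}
Karger, D.~R., Oh, S., and Shah, D. (2014).
Budget-optimal task allocation for reliable crowdsourcing systems. \emph{Operations Research}, 62(1):1--24.

\bibitem[Katariya et~al.(2017)]{katariya17}
Katariya, S., Kveton, B., Szepesv\'ari, C., Vernade, C., and Wen, Z. (2017).
Stochastic rank-1 bandits. In \emph{AISTATS}.

\bibitem[Krishnamurthy and Singh(2013)]{krishnamurthy13}
Krishnamurthy, A. and Singh, A. (2013).
Low-rank matrix and tensor completion via adaptive sampling. In \emph{NIPS}.

\bibitem[Lee et~al.(2023)]{lee23}
Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T., and Szepesv\'ari, C. (2023).
Context-lumpable stochastic bandits. In \emph{NeurIPS}. arXiv:2306.13053.

\bibitem[Littlestone and Warmuth(1986)]{littlestone86}
Littlestone, N. and Warmuth, M.~K. (1986).
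Relating data compression and learnability. Manuscript, University of California, Santa Cruz.

\bibitem[Pal et~al.(2023)]{pal23}
Pal, S., Suggala, A.~S., Shanmugam, K., and Jain, P. (2023).
Optimal algorithms for latent bandits with cluster structure. In \emph{AISTATS}. arXiv:2301.07040.

\bibitem[Saxton and Thomason(2015)]{saxton15}
Saxton, D. and Thomason, A. (2015).
Hypergraph containers. \emph{Inventiones Mathematicae}, 201(3):925--992.

\bibitem[Sen et~al.(2017)]{sen17}
Sen, R., Shanmugam, K., Kocaoglu, M., Dimakis, A., and Shakkottai, S. (2017).
Contextual bandits with latent confounders: an NMF approach. In \emph{AISTATS}.

\bibitem[Welinder et~al.(2010)]{welinder10}
Welinder, P., Branson, S., Belongie, S., and Perona, P. (2010).
The multidimensional wisdom of crowds. In \emph{NIPS}.

\bibitem[Zhang et~al.(2015)]{zhang15}
Zhang, H., Ma, Y., and Sugiyama, M. (2015).
Bandit-based task assignment for heterogeneous crowdsourcing. arXiv:1507.05800.

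\end{thebibliography}

\end{document}
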